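# Exact Neural Network Verification in Nearly Linear Time, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verification of ReLU networks is intractable in general. Dvijotham et al. [2019] showed that a semidefinite program (SDP) performs it exactly when the network is linear on a large enough region around a locally optimal attack. Their requirement can be written as $\kappa\le1$ for a spectral quantity $\kappa$. We show that, for every fixed $\kappa<1$, exact verification takes only polylogarithmically many forward and backward passes and linear memory. Our randomized algorithm finds the optimal attack together with a dual certificate of zero gap. The number of passes is polynomial in the depth and in one further parameter, which measures the neurons with negative gradient. The width and the smallest margin enter only through their logarithms. For networks that violate the condition, the same algorithm certifies a gap controlled by the smallest possible violation. The threshold is optimal: for every $\kappa>1$, verification is coNP-hard with a single hidden layer.

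## 1 INTRODUCTION

An unsuccessful attack on a classifier does not prove that the classifier is robust. A proof requires an upper bound on the worst-case violation of the specification, and a verifier is *exact* when some input attains its bound. Exact verification is hard in the worst case [Katz et al., 2017], so one looks for conditions that make it tractable.

Dvijotham et al. [2019] gave such a condition. It compares the gradient at a locally optimal attack with the distances of the neurons from their switching points, and it makes the SDP relaxation of Raghunathan et al. [2018] tight. This yields a polynomial time verifier, which must solve an SDP to high accuracy. Their scalable algorithm is guaranteed to be tight only under diagonal dominance, and its bound for reaching accuracy $\eta$ is $O(\eta^{-2})$ iterations.

A polynomial dependence on $1/\eta$ is a serious obstacle to exactness. Among $n$ inputs, one accounts for at most a $1/n$ fraction of the linearized objective, and an exact verifier must set that input correctly too. In this paper we remove both diagonal dominance and the polynomial dependence on accuracy.

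### 1.1 Related work

Zhang [2020] and Azuma et al. [2025, 2026] prove tightness of related relaxations for networks with one hidden layer. These results concern the value of the relaxation rather than the cost of computing it. Dathathri et al. [2020] solve the verification SDP by a subgradient method with linear memory, and Chiu and Zhang [2023] use a low-rank factorization. Neither gives a polylogarithmic bound on the passes needed for an exact answer.

Matrix multiplicative weights solves many SDPs in nearly linear time at fixed accuracy [Arora and Kale, 2007, Lee and Padmanabhan, 2020]. Under strict complementarity, first-order methods reach high accuracy [Wang and Kılınç-Karzan, 2022, Jiang, 2026, Ding and Yang, 2026], with rates or initial phases governed by constants of the instance. We know of no polylogarithmic bound on those constants in our setting. McRae [2025] uses a diagonally normalized spectral condition, similar in spirit to ours, to exclude spurious local optima in synchronization problems.

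We borrow several tools:

- the absolute-value form of a piecewise linear map [Griewank, 2013];
- diagonal scalings from robust control [Packard and Doyle, 1993];
- parallel sums [Anderson and Duffin, 1969];
- sketched matrix exponentials [Arora and Kale, 2007].

Repeated coarse solves in a changing metric also appear in matrix scaling [Cohen et al., 2017], regression [Adil et al., 2019] and diagonal preconditioning [Jambulapati et al., 2023].

### 1.2 Contributions

**Exact verification in polylogarithmically many passes:** Theorem 1 replaces the SDP solve in the exactness theorem of Dvijotham et al. [2019] by a nearly linear time algorithm. The algorithm is not told the attack or the multipliers.

**A guarantee for every network:** Theorem 2 needs neither local linearity nor a spectral assumption. We define a computable defect that bounds the verification gap. The algorithm reduces it geometrically, down to a width-independent multiple of the best defect attainable with a given spectral gap.

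**Optimality of the threshold:** Theorem 3 shows that, unless P = NP, no polynomial time algorithm tolerates any relaxation of the constant in the condition.

## 2 PROBLEM FORMULATION AND SETUP

**Notation:** We write $[a]$ for the diagonal matrix of a vector $a$ and $\odot$ for the entrywise product. Quotients, squares and maxima of vectors are entrywise, and $a_\pm=\max(\pm a,0)$. For $\lambda>0$, let $\|d\|_\lambda^2=\sum_i\lambda_id_i^2$. The same symbol denotes the induced operator norm, so $\|A^T\|_{1/\lambda}=\|A\|_\lambda$. Unmarked norms are Euclidean.

### 2.1 Verification as optimization

The network and specification are
$$z_k=W_{k-1}x_{k-1}+b_{k-1},\qquad x_k=\mathrm{ReLU}(z_k)\quad(k=1,\dots,K),\qquad f(x_0)=c^Tx_K+c_0 .$$
We wish to compute $f_{\max}=\max\{f(x_0):|x_0-\bar x|\le\epsilon\}$, where $\epsilon>0$ is a vector. The specification holds when $f_{\max}\le0$.

A *unit* is an input or a neuron. There are $N$ units, and $U\ge2$ bounds the absolute values of all data. A *pass* consists of one product with each $W_k$ and each $W_k^T$, plus $O(N)$ further operations. We count exact real operations, including square roots and Gaussian samples.

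### 2.2 ReLU as an absolute value

Substitute $x_k=(z_k+w_k)/2$ for $k\ge1$ and $x_0=\bar x+w_0$, and regard $w\in\mathbb R^N$ as a free variable. With $z_0=0$, the pre-activations and objective become affine:
$$z=\beta+Mw,\qquad F(w)=h^Tw+h_0 .$$
Here $M=(I-\mathcal W/2)^{-1}\mathcal WP$, where $\mathcal W$ has the blocks $W_k$ on its subdiagonal, and $P$ is diagonal with entries $1$ on inputs and $1/2$ on neurons. Thus $M$ is strictly block lower triangular, and a product with $M$ or $M^T$ costs one pass.

The *trajectory* of an input is the vector $w$ with $w_i=|z_i|$ at all neurons. On trajectories, $F=f$. Define
$$q_i(w)=\begin{cases}w_i^2-\epsilon_i^2&\text{for inputs,}\\ w_i^2-z_i^2&\text{for neurons,}\end{cases}\qquad \mathcal L(w,\lambda)=F(w)-\lambda^Tq(w).$$
For a neuron, $q_i=4x_i(x_i-z_i)$, so these are the usual quadratic constraints of the SDP. The quadratic part of $-\mathcal L$ is $Q_\lambda(d)=\|d\|_\lambda^2-\|Md\|_\lambda^2$. The multipliers with spectral gap $\delta$ form the cone
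$$\mathcal K_\delta=\{\lambda>0:\ Q_\lambda(d)\ge\delta\|d\|_\lambda^2\text{ for all }d\}.$$

## 3 EXACT VERIFICATION UNDER A MARGIN CONDITION

### 3.1 Conditions for exact verification

**Definition 3.1 (Margin condition).** Let $x^*$ be a local maximizer of $f$ over the box, with margins $s_k=|z_k|>0$ and gradients $g_k=\partial f/\partial x_k$. Suppose that $g_0$ has no zero entry. For $\kappa>0$ and $C\ge1$, we say that $x^*$ satisfies the *$(\kappa,C)$ margin condition* if there are positive vectors $\alpha_k\ge\max(g_k,-g_k/C)/s_k$ such that
$$\kappa\, d_0^T\Big[\frac{|g_0|}{2\epsilon}\Big]d_0+\sum_{k=1}^Kd_k^T[\alpha_k](d_k-W_{k-1}d_{k-1})\ge0\quad\text{for all }d_0,\dots,d_K.\tag{1}$$

Theorem 2 of Dvijotham et al. [2019] assumes that, for some $\alpha_k\ge (g_k)_+/s_k$ and $\theta_k\in(0,1)$,
$$W_0^T\Big[\frac{\alpha_1}{4\theta_1}\Big]W_0\preceq\Big[\frac{|g_0|}{2\epsilon}\Big],\qquad W_{k-1}^T\Big[\frac{\alpha_k}{4\theta_k}\Big]W_{k-1}\preceq(1-\theta_{k-1})[\alpha_{k-1}]\quad(k\ge2).\tag{2}$$
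Their Theorem 1 is the case $K=1$, $\theta_1=1$. The inequality $ab\le\theta a^2+b^2/(4\theta)$ shows that (2) implies (1) with $\kappa=1$.

If the first inequality in (2) is strict, Definition 3.1 holds for some $\kappa<1$ and some finite $C$. To remove zero entries of $\alpha$, add small constants that decrease rapidly with $k$.

**Theorem 1.** *Suppose that some $x^*$ satisfies the $(\kappa,C)$ margin condition with $\kappa<1$. Let $\mu$ be the smallest positive number among $1$ and the entries of $|g_0|\odot\epsilon$ and $g_k\odot s_k$, $k\ge1$. Run Algorithm 1 with $\delta=(1-\kappa)/(4K)$. With probability at least $1-p$, it halts after*
$$\mathrm{poly}\Big(K,\ C,\ \frac1{1-\kappa},\ \log\frac{NU}{\mu p}\Big)$$
*passes and returns $x^*$, which is the unique global maximizer, with a certificate of optimality. It stores $O(N)$ numbers besides the network.*

*Proof.* See Appendix C. □

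**Interpretation of the condition:** For one hidden layer, discard neurons with $c_i=0$. Let $\kappa_\pm$ be the least numbers with $W_0^T[c_\pm/(2s_1)]W_0\preceq\kappa_\pm[|g_0|/\epsilon]$. The earlier exactness condition is $\kappa_+\le1$. Theorem 1 applies whenever $\kappa_+<1$, with $\kappa=(1+\kappa_+)/2$ and $C=\max(1,2\kappa_-/(1-\kappa_+))$.

We do not know how to remove the dependence on $C$. With no restriction on neurons of negative gradient, the earlier condition covers $f=-\mathbf 1^T\mathrm{ReLU}(Wx+b)$ whenever $Wx+b<0$ is solvable in the box. Maximizing this function amounts to solving a general strictly feasible system of linear inequalities.

The spectral condition can be weaker than diagonal dominance by a factor of order $\sqrt n$. For example, if $H$ is a symmetric Hadamard matrix of order $n\ge4$, then $I+H/\sqrt n\succeq0$ has norm $2$ but absolute row sums at least $\sqrt n$.

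The condition also does not make local search exact. On $[0,1]^n$, the function $\sum_i\big(\tfrac32\mathrm{ReLU}(x_i-\tfrac12)-\mathrm{ReLU}(x_i+1)\big)$ satisfies the $(7/8,2)$ condition at $0$, yet all $2^n$ vertices are strict local maxima.

### 3.2 Certificates and their defect

A *corner* $X$ consists of the trajectory $w$ of a vertex of the box and signs $\sigma\in\{\pm1\}^N$, with $\sigma_iw_i=\epsilon_i$ at inputs and $\sigma_iz_i=|z_i|$ at neurons. Ties are broken arbitrarily. For any $w'\in\mathbb R^N$, with $z'=\beta+Mw'$, define:

| | $s_i$ | $r_i(w')$ | $\bar r_i(w')$ | $\chi_i$ |
|---|---|---|---|---|
| input | $-\epsilon_i$ | $\epsilon_i-\sigma_iw'_i$ | $\epsilon_i+\sigma_iw_i'$ | $-1$ |
| neuron | $\lvert z_i\rvert$ | $w_i'-\sigma_iz_i'$ | $w_i'+\sigma_iz_i'$ | $+1$ |

The slacks $r,\bar r$ are nonnegative on trajectories of points in the box. With $d=w'-w$, they have the form $r=Rd$ and $\bar r=2|s|+\bar Rd$. Each of $R,\bar R$ is a diagonal sign matrix plus or minus $[\sigma]M$. Hence, for $\lambda\in\mathcal K_{\delta/2}$,
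$$\|R\|_\lambda\le2,\qquad\|\bar R\|_\lambda\le2,\qquad\|R^{-1}\|_\lambda\le4/\delta.\tag{3}$$

Set $\gamma=R^{-T}h$. This is backpropagation: $\gamma_i=-\sigma_ig_i$ at inputs and $\gamma_i=g_i/2$ at neurons, where $g$ is the gradient for the pattern $\sigma$. Expanding the squares gives
$$q(w')=2s\odot r(w')+d^2-(Md)^2,\tag{4}$$
$$\mathcal L(w',\lambda)=F(w)+(\gamma-2\lambda\odot s)^Tr(w')-Q_\lambda(d).\tag{5}$$

A *certificate* is a pair $(X,\lambda)$ with $\lambda\in\mathcal K_0$ and $\gamma\le2\lambda\odot s$. Since $F\le\mathcal L$ on feasible trajectories, (5) then proves $F(w)=f_{\max}$.

**Definition 3.2 (Defect).** Let $a_i=\gamma_i$ at inputs and $a_i=\max(\gamma_i,-\gamma_i/C)$ at neurons. The *defect* of $(X,\lambda)$ is
$$D(X,\lambda)=\|e\|^2_{1/\lambda},\qquad e=(a-2\lambda\odot s)_+ .$$

The defect is convex and separable in $\lambda$. If $\lambda\in\mathcal K_{\delta/2}$, then (3) and (5) give, for every feasible trajectory $w'$,
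$$F(w')\le F(w)+2\sqrt{D}\,\|d\|_\lambda-\tfrac\delta2\|d\|_\lambda^2\le F(w)+2D/\delta.\tag{6}$$

We call a pair *saturated* if $2\lambda_i\epsilon_i\ge-\gamma_i$ at all inputs. Raising input multipliers just enough to achieve this leaves the defect unchanged. It also preserves each cone, because the input rows of $M$ vanish.

### 3.3 Extension to arbitrary networks

**Theorem 2.** *Fix any network, any box, $C\ge1$ and $\delta\in(0,1/4]$. Let $D_{\rm opt}$ be the infimum of $D(X,\lambda)$ over all corners $X$ and all $\lambda\in\mathcal K_{2\delta}$. With probability at least $1-p$, at the start of every round $t$ of Algorithm 1, the current trajectory $w^{(t)}$ and defect $D_t$ satisfy*
$$0\le f_{\max}-F(w^{(t)})\le\frac{2D_t}\delta,\qquad D_t\le2^{-t}(NU)^{O(K)}+(C/\delta)^{O(1)}D_{\rm opt},$$
*and any returned pair is a certificate. The first $T$ rounds take $\mathrm{poly}(C,1/\delta,T,\log(N/p))$ passes and $O(N)$ memory.*

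*Proof.* See Appendix C. □

## 4 EFFICIENT REDUCTION OF THE DEFECT

Let $L=(C/\delta)^{c_1}$ for a sufficiently large absolute constant $c_1$, and let $\delta_t=\frac\delta2(1+\frac1{t+1})$. Round $t$ starts from a saturated pair $(X,\lambda)$ with $\lambda\in\mathcal K_{\delta_t}$ and defect $D>0$.

We first rescale unit $i$ by $\sqrt{\lambda_i}$. This multiplies $w$ and $s$ by $\sqrt\lambda$, divides $\gamma$ by $\sqrt\lambda$, and divides all multipliers by $\lambda$. Objective values, defects and spectral gaps are unchanged. **Within a round we therefore take $\lambda=\mathbf 1$.**

The optimal multipliers may differ from $\mathbf 1$ by enormous factors. The main observation, Lemma 7, is that they can be truncated to $[1/(2L),L]$ inside the cone, at a cost of only about $D/L$. Coarse solves are then enough to halve the defect.

### 4.1 A coarse semidefinite subroutine

Let $\|\tilde M\|\le1$. Let $\mathcal Z$ be the set of positive semidefinite matrices $Z=\begin{pmatrix}Z_{00}&m^T\\m&Y\end{pmatrix}$ of order $N+1$ and trace one. Write $m(Z)=m$ and $v(Z)=\mathrm{diag}(Y-\tilde MY\tilde M^T)$.

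**Lemma 4.** *For $\eta\in(0,1)$ there is a randomized procedure with $J=O(\eta^{-2}\log N)$ steps of the following kind. In step $j$ it outputs $(m_j,v_j)$ and then receives an arbitrary reply $(y_j,\ell_j)$ with $\|y_j\|\le1$ and $\|\ell_j\|_\infty\le1$. With probability at least $1-p$:*

*(a) each step has some $Z_j\in\mathcal Z$ with $\|m_j-m(Z_j)\|+\|v_j-v(Z_j)\|_1\le\eta$;*

*(b) $\frac1J\sum_j\big(y_j^T(m(Z)-m_j)+\ell_j^T(v(Z)-v_j)\big)\le\eta$ for all $Z\in\mathcal Z$.*

*It uses $\mathrm{poly}(\log(N/p)/\eta)$ vector operations and products with $\tilde M,\tilde M^T$, and $O(N)$ memory.*

*Proof.* This is the method of Arora and Kale [2007]. Details are in Appendix E. □

### 4.2 Updating the attack

Define the concave function
$$G(d,v)=\max_{\rho\ge0}\Big\{\gamma^T\rho-L\|2s\odot\rho+v\|_1-L^6\|\rho-Rd\|^2\Big\}-L^6\|(2|s|+\bar Rd)_-\|^2 .\tag{7}$$
The maximization splits into $N$ piecewise quadratic problems in one variable. Let $\rho$ be the maximizer, and let $\varsigma$ be the subgradient of $\|\cdot\|_1$ in its optimality condition. A supergradient of $G$ is then
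$$y=2L^6\big(R^T(\rho-Rd)+\bar R^T(2|s|+\bar Rd)_-\big),\qquad\ell=-L\varsigma .$$

**Primal step.** Put $\tau=LD$ and run Lemma 4 with $\tilde M=M$ and $\eta=L^{-8}$. In step $j$, compute $(y,\ell)$ at the point $(\sqrt\tau m_j,\tau v_j)$ and reply with $(\sqrt\tau y,\tau\ell)/(c_2L^6\tau)$. Appendix B.1 shows that this reply is admissible for an absolute constant $c_2$.

Let $(\tilde d,\tilde v)$ be the average of these points, and let $\rho$ be its maximizer in (7). Flip exactly the inputs with $\rho_i>\epsilon_i$, and let $X^+$ be a corner at the resulting vertex.

### 4.3 Updating the multipliers

**Dual step.** Put $D'=\max(D,D(X^+,\mathbf 1))$ and $B=4L/(\delta_t-\delta_{t+1})$. Run Lemma 4 with $\tilde M=M/\sqrt{1-\delta_t}$ and $\eta=1/(2BL^2)$. In step $j$, reply with $(0,-\nu_j/L)$, where
$$\nu_j\in\operatorname*{argmin}_{\nu\in[1/(2L),\,L]^N}\ D(X^+,\nu)-BD'\,\nu^Tv_j .\tag{8}$$
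This problem also splits into scalar problems with closed-form solutions. Let $\lambda^+$ be the average of the $\nu_j$.

**Algorithm 1** (Defect reduction)

**Input:** network, box, $C$, $\delta$, $p$.

1. Choose any corner $X$. Set $\lambda=(2NU)^{-2k}$ on layer $k$, and saturate.
2. For $t=0,1,2,\dots$:
   1. Set $\tilde\lambda=\lambda\odot(\mathbf 1+\frac\delta8\chi)$. If $\gamma\le2\tilde\lambda\odot s$, **return** $(X,\tilde\lambda)$.
   2. Rescale, perform the primal and dual steps, each with failure probability $p/(4(t+1)^2)$, and undo the rescaling.
   3. If $D(X^+,\lambda^+)<D(X,\lambda)$, replace $(X,\lambda)$ by the saturation of $(X^+,\lambda^+)$.

A pair of defect zero passes the stopping test, so both steps are run with $D>0$.

### 4.4 Computational complexity

Each reply costs $O(1)$ passes. In round $t$, both values of $1/\eta$ are polynomial in $C$, $1/\delta$ and $t$. Only running sums of vectors are stored. Lemma 4 thus gives the time and memory bounds of Theorem 2.

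## 5 HARDNESS BEYOND THE THRESHOLD

**Theorem 3.** *For every fixed $\kappa>1$, deciding whether $f_{\max}\le0$ is coNP-hard for networks with one hidden layer, even when a point satisfying the $(\kappa,1)$ margin condition is supplied.*

*Proof.* See Appendix D. □

## 6 CONCLUSIONS

The constant in the margin condition marks a change in complexity. For fixed $\kappa<1$, and polylogarithmic $K$, $C$ and $\log(U/\mu)$, exact verification costs polylogarithmically many passes. At $\kappa=1$ the SDP is still tight, and for $\kappa>1$ the problem is coNP-hard. Our exponents are large and we have not implemented the method. Reducing them, and determining the necessary dependence on $C$, remain open.

# Appendix

We write $A\lesssim A'$ for $A\le(C/\delta)^{O(1)}A'$, where the exponent is absolute and **independent of $c_1$**. Since $C/\delta\ge4$, this notation absorbs absolute constants.

## A Properties of multipliers and defects

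**Lemma 5.** *(a) Each $\mathcal K_\theta$ is closed under positive multiples, sums and parallel sums $(1/\lambda+1/\lambda')^{-1}$.*

*(b) If $0<\theta\le1/4$ and $\lambda\in\mathcal K_{2\theta}$, then $\lambda\odot(\mathbf 1+\frac\theta2\chi)\in\mathcal K_\theta$.*

*Proof.* The condition $\|Md\|_\lambda^2\le(1-\theta)\|d\|^2_\lambda$ is linear in $\lambda$. The squared norm of $d$ for the parallel sum is $\min_{d'+d''=d}(\|d'\|_\lambda^2+\|d''\|^2_{\lambda'})$. Applying $M$ to an optimal decomposition proves (a). Part (b) follows from $(1+\frac\theta2)(1-2\theta)\le(1-\theta)(1-\frac\theta2)$. □

**Lemma 6 (Comparing corners).** *Let $X,X'$ be corners and $\lambda,\lambda'\in\mathcal K_{\delta/2}$. Put $\Delta=w'-w$ and $S=\{i:\sigma_i\neq\sigma'_i\}$. A subscript $S$ sets the entries outside $S$ to zero.*

*(a) $\|\Delta\|_\lambda^2+\|\Delta\|_{\lambda'}^2+|F(w')-F(w)|\lesssim D(X,\lambda)+D(X',\lambda')$.*

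*(b) $\|\Delta\|_\lambda^2\lesssim\sum_{\text{inputs }i}\lambda_i\Delta_i^2$.*

*(c) If $(X,\lambda)$ is saturated, then $D(X',\lambda)+\|\gamma'_S\|^2_{1/\lambda}+\|s'_S\|_\lambda^2\lesssim D(X,\lambda)+\|\Delta\|_\lambda^2$.*

*Proof.* (a) By (6), $F(w')-F(w)\le\frac4\delta D(X,\lambda)-\frac\delta4\|\Delta\|_\lambda^2$. The same holds with the pairs exchanged. These two inequalities bound $|F(w')-F(w)|$, and their sum bounds the norms.

(b) At neurons, $|\Delta_i|=\big||z_i'|-|z_i|\big|\le|(M\Delta)_i|$. Thus $\frac\delta2\|\Delta\|_\lambda^2\le Q_\lambda(\Delta)\le\sum_{\text{inputs}}\lambda_i\Delta_i^2$.

(c) For $i\in S$, the sum $|s_i|+|s_i'|$ equals $|\Delta_i|$ at an input and $|(M\Delta)_i|$ at a neuron. So $\|s_S\|_\lambda$ and $\|s'_S\|_\lambda$ are at most $2\|\Delta\|_\lambda$.

We have $|\gamma|\le C(2\lambda\odot|s|+e)$, by the definition of $e$ together with saturation at the inputs. Hence
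$$\|\gamma_S\|_{1/\lambda}\lesssim\|\Delta\|_\lambda+\sqrt{D(X,\lambda)}.$$
The matrices $R,R'$ differ only in the rows in $S$, and $R^T\gamma=h=R'^T\gamma'$. Therefore $R'^T(\gamma'-\gamma)=(R-R')^T\gamma_S$, and (3) gives $\|\gamma'-\gamma\|_{1/\lambda}\le\frac{16}\delta\|\gamma_S\|_{1/\lambda}$. This also bounds $\gamma_S'$.

Finally, $a_i$ is 1-Lipschitz in $\gamma_i$, and $|s'-s|\le|\Delta|$. So
$$\sqrt{D(X',\lambda)}\le\sqrt{D(X,\lambda)}+\|\gamma'-\gamma\|_{1/\lambda}+2\|\Delta\|_\lambda .\qquad\square$$

**Lemma 7 (Truncating multipliers).** *Let $\mathbf 1\in\mathcal K_{\delta_t}$, $\lambda^*\in\mathcal K_{2\delta}$ and $L\ge4/\delta$. There is $\lambda'\in\mathcal K_{\delta_t}\cap[1/(2L),L]^N$ such that every corner $X$ satisfies*
$$D(X,\lambda')\le4D(X,\lambda^*)+\frac4{\delta L}D(X,\mathbf 1).$$

*Proof.* Define
$$\frac1{\lambda_i'}=\frac1{(1+\frac\delta2\chi_i)\lambda_i^*+1/L}+\frac1L .$$
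This vector lies in the stated range, and it lies in $\mathcal K_{\delta_t}$ by Lemma 5. Fix a unit, drop its index, and let $\varphi(\nu)=(a-2\nu s)_+^2/\nu$. There are three cases.

*A neuron.* Here $\nu\varphi(\nu)$ is nonincreasing, and
$$\frac1{\lambda'}\le\Big(1-\frac\delta4\Big)\frac1{\lambda^*}+\frac\delta4\cdot\frac4{\delta L}.$$
So $\lambda'\ge\min(\lambda^*,\delta L/4)$, and $\varphi(\lambda')\le\varphi(\lambda^*)+\frac4{\delta L}\varphi(1)$.

*An input with $\gamma\le0$.* Here $\varphi(\nu)/\nu=(2\epsilon-|\gamma|/\nu)_+^2$ is nondecreasing, and $\lambda'\le(1-\frac\delta2)\lambda^*+\frac1L\le\max(\lambda^*,\frac2{\delta L})$. So $\varphi(\lambda')\le\varphi(\lambda^*)+\frac2{\delta L}\varphi(1)$.

*An input with $\gamma>0$.* Here $\psi\le\varphi\le2\psi$ for $\psi(\nu)=\gamma^2/\nu+4\nu\epsilon^2$. Since $1/\lambda'\le2/\lambda^*+1/L$ and $\lambda'\le\lambda^*+1/L$, we get $\varphi(\lambda')\le4\varphi(\lambda^*)+\frac2L\varphi(1)$.

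Summing over the units completes the proof. □

## B Analysis of one round

Assume that both calls to Lemma 4 succeed. Fix any saturated pair $(X^*,\lambda^*)$ with $\lambda^*\in\mathcal K_{2\delta}$. Let $D^*$ be its defect, and let $\lambda'$ be given by Lemma 7.

### B.1 The replies in the primal step are admissible

Suppose that $\|d\|\le2\sqrt\tau$ and $\|v\|_1\le3\tau$. By Lemma 4(a), this holds at all query points and at their average. Since $\gamma\le2s+e$, every $\rho\ge0$ satisfies
$$\gamma^T\rho-L\|2s\odot\rho+v\|_1\le\|v\|_1+\sqrt D\,\|\rho\|.\tag{9}$$
Compare the maximizer in (7) with $\rho=0$, use (9), and divide by $L^6$. This gives $\|\rho-Rd\|^2\le O(\tau)+\sqrt\tau\|\rho\|$, and so $\|\rho\|=O(\sqrt\tau)$.

Also $\|(2|s|+\bar Rd)_-\|\le2\|d\|$. Thus $\|y\|=O(L^6\sqrt\tau)$ and $\|\ell\|_\infty\le L$, as required.

### B.2 The primal step

**Lemma 8.** *If $D^*\le D$, then $D(X^+,\lambda^*)\lesssim D^*+D/L$.*

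*Proof.* Put $\Delta=w^*-w$ and $S=\{i:\sigma_i\ne\sigma_i^*\}$. Lemma 6(a,c) gives
$$\|\Delta\|^2+|F(w^*)-F(w)|+D(X^*,\mathbf 1)+\|\gamma_S^*\|^2+\|s_S^*\|^2\lesssim D.\tag{10}$$
By Lemma 7,
$$D(X^*,\lambda')\lesssim D^*+D/L.\tag{11}$$

*Step 1: the value of $G$.* Let $Z^*$ be the orthogonal projector onto the vector $(1,\Delta/\sqrt\tau)$, and let $\theta=1/(1+\|\Delta\|^2/\tau)$. By (10), $1-\theta\lesssim1/L$. We have
$$\big(\sqrt\tau\,m(Z^*),\ \tau\,v(Z^*)\big)=\theta\,\big(\Delta,\ \Delta^2-(M\Delta)^2\big).$$
At this point, take $\rho=\theta R\Delta\ge0$ in (7). All three penalties vanish, by (4), $q(w^*)=0$ and $\bar r(w^*)\ge0$. So $G$ is at least $\theta(F(w^*)-F(w))$ there.

By the supergradient inequality, Lemma 4(b) and Jensen's inequality, $G(\tilde d,\tilde v)$ falls short of this value by at most $c_2L^6\tau\eta=c_2D/L$. Hence
$$F(w^*)-F(w)-G(\tilde d,\tilde v)\lesssim D/L.\tag{12}$$

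From now on, $\rho$ is the maximizer at $(\tilde d,\tilde v)$, and $\bar w=w+R^{-1}\rho$. The right side of (9) is $O(\tau)$, and $-G(\tilde d,\tilde v)\lesssim\tau$ by (10) and (12). So both penalties with coefficient $L^6$ are $\lesssim\tau$. With (3), this gives
$$\|R^{-1}\rho-\tilde d\|+\|\bar r(\bar w)_-\|\lesssim\sqrt\tau/L^3.\tag{13}$$

*Step 2: a nearly feasible random point.* Let $\bar Z$, with blocks $m,Y$, be the average of the matrices in Lemma 4(a). Since $\bar Z_{00}\le1$, we have $Y\succeq mm^T$. So there is a random vector $\xi$ with mean $\sqrt\tau m$ and second moment $\tau Y$. It satisfies
$$\mathbb E\|\xi\|^2\le\tau,\qquad\|\mathbb E\xi-\tilde d\|\le\eta\sqrt\tau,\qquad\|\mathbb E(\xi^2-(M\xi)^2)-\tilde v\|_1\le\eta\tau.$$
Let $\pi=R^{-1}\rho-\mathbb E\xi$ and $\hat w=w+\xi+\pi$. Then $\mathbb E\hat w=\bar w$, and $\|\pi\|\lesssim\sqrt\tau/L^3$ by (13). By (4) and Cauchy–Schwarz,
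$$\|\mathbb Eq(\hat w)-(2s\odot\rho+\tilde v)\|_1\le\eta\tau+4\sqrt\tau\|\pi\|+2\|\pi\|^2\lesssim D/L^2 .$$
Since $\lambda'\le L$, we have $\mathbb E\mathcal L(\hat w,\lambda')\ge F(w)+\gamma^T\rho-L\|\mathbb Eq(\hat w)\|_1$. Also $G(\tilde d,\tilde v)\le\gamma^T\rho-L\|2s\odot\rho+\tilde v\|_1$. Combining these bounds with (12),
$$F(w^*)-\mathbb E\mathcal L(\hat w,\lambda')\lesssim D/L.\tag{14}$$

*Step 3: expansion at $X^*$.* Put $\zeta=\gamma^*-2\lambda'\odot s^*$, $r^*=r^*(\bar w)$ and $E=\|\bar w-w^*\|_{\lambda'}$. Apply (5) at $X^*$. Since $Q_{\lambda'}$ is convex, (14) yields
$$-\zeta^Tr^*+\tfrac\delta2E^2\lesssim D/L.$$
Write $-\zeta^Tr^*=\zeta_-^Tr^*_+-\zeta_-^Tr_-^*-\zeta_+^Tr^*$. We bound the last two terms.

First, $\zeta_+^Tr^*\le2E\sqrt{D(X^*,\lambda')}\le\frac\delta4E^2+\frac4\delta D(X^*,\lambda')$.

Second, $r_i^*=\rho_i\ge0$ outside $S$, and $r_i^*=\bar r_i(\bar w)$ on $S$. By (10) and (13),
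$$\zeta_-^Tr^*_-\le\big(\|\gamma_S^*\|+2L\|s_S^*\|\big)\,\|\bar r(\bar w)_-\|\lesssim L\sqrt D\cdot\sqrt\tau/L^3\le D/L.$$
Using (11), we conclude that
$$\zeta_-^Tr_+^*+E^2\lesssim D^*+D/L.\tag{15}$$

*Step 4: rounding.* At an input, $\bar w_i=\sigma_i(\epsilon_i-\rho_i)$, so $\sigma_i^+\bar w_i\ge0$. If $\sigma_i^+\ne\sigma_i^*$, it follows that $r_i^*=|\bar w_i-w_i^*|\ge\epsilon_i$.

Let $e_i^*=(\gamma_i^*+2\lambda_i^*\epsilon_i)_+$. Then $2\lambda_i^*\epsilon_i\le e_i^*+(\zeta_i)_-+2\lambda_i'\epsilon_i$. Multiply by $\epsilon_i$ and use $e_i^*\epsilon_i\le\lambda_i^*\epsilon_i^2+(e_i^*)^2/(4\lambda_i^*)$. For each input with $\sigma_i^+\ne\sigma_i^*$, this gives
$$\lambda_i^*\epsilon_i^2\le\frac{(e_i^*)^2}{4\lambda_i^*}+(\zeta_i)_-\,r_i^*+2\lambda_i'(\bar w_i-w_i^*)^2 .$$
Sum over these inputs and apply (15) and Lemma 6(b). We obtain $\|w^+-w^*\|^2_{\lambda^*}\lesssim D^*+D/L$. Lemma 6(c), applied to the saturated pair $(X^*,\lambda^*)$, completes the proof. □

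### B.3 The dual step

**Lemma 9.** *We always have $\lambda^+\in\mathcal K_{\delta_{t+1}}$. If $D^*\le D$, then also $D(X^+,\lambda^+)\lesssim D^*+D/L$.*

*Proof.* Let $\omega=\max_{Z\in\mathcal Z}\big(-(\lambda^+)^Tv(Z)\big)$. This is the positive part of the largest eigenvalue of $\tilde M^T[\lambda^+]\tilde M-[\lambda^+]$. By Lemma 4(b), $\frac1J\sum_j(-\nu_j^Tv_j)\ge\omega-L\eta$.

Take any $\nu\in\mathcal K_{\delta_t}\cap[1/(2L),L]^N$. Then $\nu^Tv(Z)\ge0$ on $\mathcal Z$, so $\nu^Tv_j\ge-L\eta$ by Lemma 4(a). Compare $\nu_j$ with $\nu$ in (8), average over $j$, and use convexity of the defect:
$$D(X^+,\lambda^+)+BD'\omega\le D(X^+,\nu)+2BD'L\eta=D(X^+,\nu)+D'/L.\tag{16}$$

The choice $\nu=\mathbf 1$ gives $\omega\le2/B$. Since $\lambda^+\ge1/(2L)$,
$$M^T[\lambda^+]M\preceq(1-\delta_t)(1+\delta_t-\delta_{t+1})[\lambda^+]\preceq(1-\delta_{t+1})[\lambda^+].$$

Now let $D^*\le D$. Lemma 8 gives $D(X^+,\lambda^*)\lesssim D$. Applying Lemma 6(a,c) to $(X,\mathbf 1)$ and $(X^+,\lambda^*)$ then shows $D'\lesssim D$. By Lemmas 7 and 8, $D(X^+,\lambda')\lesssim D^*+D/L$. The claim follows from (16) with $\nu=\lambda'$. □

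## C Proofs of the main theorems

### C.1 Proof of Theorem 2

The failure probabilities sum to less than $p$, so assume that every call succeeds.

For the initial multipliers before saturation, $\|\mathcal W\|_\lambda\le1/2$, because $\|W_k\|\le NU$. Thus $\|M\|_\lambda\le2/3$ and $\lambda\in\mathcal K_{\delta_0}$. All entries of $s$, $\gamma$ and $\lambda^{\pm1}$ are at most $(NU)^{O(K)}$ in absolute value, and so is $D_0$.

By Lemma 9, the multipliers in round $t$ lie in $\mathcal K_{\delta_t}\subseteq\mathcal K_{\delta/2}$. The bound on the gap is then (6). By Lemma 5(b), $\tilde\lambda\in\mathcal K_{\delta/4}$, so a returned pair is a certificate.

Fix $(X^*,\lambda^*)$ as in Appendix B. Let $\Phi=(C/\delta)^{O(1)}\ge1$ be the factor in Lemma 9. It does not depend on $c_1$, so we may choose $c_1$ such that $L\ge\max(2\Phi,4/\delta)$. Then
$$D_{t+1}\le D_t/2+\Phi D^*.$$
This follows from Lemma 9 if $D^*\le D_t$, and from $D_{t+1}\le D_t$ otherwise. Hence $D_t\le2^{-t}D_0+2\Phi D^*$. Saturation does not change defects, so the infimum of $D^*$ is $D_{\rm opt}$. The cost was bounded in Section 4.4. □

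### C.2 Proof of Theorem 1

*A pair of defect zero.* Local optimality and local linearity force $x^*=\bar x+\epsilon\odot\mathrm{sgn}(g_0)$. Its corner $X^*$ is unique, and it has $\gamma_i^*=-|g_i|$ at inputs.

Let $\lambda^\circ$ equal $\kappa|g_0|/(2\epsilon)$ on the inputs and $\alpha_k/4$ on layer $k$. Under the substitution of Section 2.2, the left side of (1) is $Q_{\lambda^\circ}$. So $\|M\|_{\lambda^\circ}\le1$.

For complex $u$, let $M(u)$ be $M$ with its block $(k,l)$ multiplied by $u^{k-l}$, for $k>l$. This is a matrix polynomial with $M(0)=0$. For $|u|=1$ it is conjugate to $M$ by a diagonal unitary matrix. The maximum principle applied to $M(u)/u$ therefore gives $\|M(u)\|_{\lambda^\circ}\le|u|$ on the unit disc.

Let $\lambda^*=\kappa^{k/K-1}\lambda^\circ$ on layer $k$. Then
$$\|M\|^2_{\lambda^*}=\|M(\kappa^{1/(2K)})\|^2_{\lambda^\circ}\le\kappa^{1/K}\le1-\frac{1-\kappa}K,$$
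so $\lambda^*\in\mathcal K_{2\delta}$. Moreover, $\lambda^*=|g_0|/(2\epsilon)$ on the inputs and $\lambda^*\ge\alpha_k/4$ on layer $k$. Hence $D(X^*,\lambda^*)=0$. By (6), $x^*$ is the unique global maximizer. By Theorem 2, $D_t\le2^{-t}(NU)^{O(K)}$.

*Exact termination.* We show that $\mu\lesssim D_t$ whenever the stopping test fails in round $t$.

If the current vertex differs from $x^*$ at input $i$, Lemma 6(a) gives $\mu\le4\lambda_i^*\epsilon_i^2\lesssim D_t$.

Otherwise the current corner is $X^*$, and some unit has $\gamma_i>2\lambda_is_i+\frac\delta4\lambda_i|s_i|$. Then $e_i>\frac\delta4\lambda_i|s_i|$. This unit is either an input, with $-2\lambda_i\epsilon_i<\gamma_i<0$, or a neuron with $\gamma_i>0$. In both cases $|\gamma_i|\le2\lambda_i|s_i|+e_i\le9e_i/\delta$, and
$$\frac\mu2\le|\gamma_is_i|\le\frac{36\,e_i^2}{\delta^2\lambda_i}\le\frac{36D_t}{\delta^2}.$$

The algorithm therefore halts within $O\big(K\log(NU)+\log(C/(\delta\mu))\big)$ rounds. It returns a certificate, whose vertex must be $x^*$. The bounds on passes and memory follow from Theorem 2. □

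## D Proof of Theorem 3

We reduce from positive 1-in-3 SAT, which is NP-complete [Schaefer, 1978]. An instance has $n_c$ clauses, each consisting of three distinct variables among $u_1,\dots,u_n$. It asks for an assignment that makes exactly one variable true in each clause. We may assume that every variable occurs.

Add a variable $u_0$. For a clause $\mathcal C=\{i,j,k\}$, let $u_{\mathcal C}=(u_0,u_i,u_j,u_k)$. Put $\ell=(-1,1,1,1)$ and $\Pi=I-\ell\ell^T/4$. Choose a rational $\eta>0$ of polynomial bit length with $\eta\le\min\big(\frac{\kappa-1}2,\frac1{32n_c}\big)$. On $[0,1]^{n+1}$, define
$$f(u)=\sum_{\mathcal C}\phi(u_{\mathcal C}),\qquad\phi(v)=-\mathbf 1^Tv+2(1+\eta)\sum_{l=1}^4\mathrm{ReLU}\big((\Pi v)_l-\tfrac12\big).$$
The linear part is $-o^Tu$, where $o_i\ge1$ counts the tuples containing $u_i$, and $\mathbf 1^To=4n_c$. We implement it as $\mathrm{ReLU}(n_c/\eta-o^Tu)-n_c/\eta$. This neuron is active on the whole box.

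*The margin condition holds at $0$.* No pre-activation vanishes there, and $g_0=-o$. So $0$ is a local maximizer, with $|g_0|/(2\epsilon)=o$. All output weights are positive, and we take $\alpha_1=c/s_1$. By $\|\Pi\|=1$ and Cauchy–Schwarz,
$$d^TW_0^T\Big[\frac{\alpha_1}4\Big]W_0d=(1+\eta)\sum_{\mathcal C}\|\Pi d_{\mathcal C}\|^2+\frac{\eta\,(o^Td)^2}{4n_c}\le(1+2\eta)\,d^T[o]d .$$
This implies (1), so the $(\kappa,1)$ condition holds.

*Correctness.* Given a solution, set $u_0=1$. Each $u_{\mathcal C}$ then has two ones and is fixed by $\Pi$. So $f(u)=2\eta n_c>0$.

Suppose there is no solution. Since $2(t-\frac12)_+\le t^2$, every $v\in\{0,1\}^4$ satisfies
$$\phi(v)\le-\|v\|^2+(1+\eta)\|\Pi v\|^2\le4\eta-(\ell^Tv)^2/4.$$
Every nonzero vertex has a clause with $\ell^Tu_{\mathcal C}\ne0$. For $u_0=1$ this holds because there is no solution, and for $u_0=0$ because every variable occurs. Thus $f\le4\eta n_c-\frac14<0$ at all nonzero vertices. As $f$ is convex and $f(0)=0$, we get $f_{\max}=0$. □

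## E Proof of Lemma 4

Let
$$A_j=\begin{pmatrix}0&y_j^T/2\\y_j/2&[\ell_j]-\tilde M^T[\ell_j]\tilde M\end{pmatrix}.$$
Then $\|A_j\|\le3$ and $\langle A_j,Z\rangle=y_j^Tm(Z)+\ell_j^Tv(Z)$. By duality, the map $Z\mapsto(m,v)$ is 3-Lipschitz from the trace norm to the norm $\|m\|+\|v\|_1$.

Set $\theta=\eta/36$, $\Gamma_j=\theta\sum_{i<j}A_i$ and $Z_j=e^{\Gamma_j}/\operatorname{tr}e^{\Gamma_j}$. The Golden–Thompson inequality $\operatorname{tr}e^{\Gamma+A}\le\operatorname{tr}(e^\Gamma e^A)$, together with $e^{\theta A_j}\preceq I+\theta A_j+9\theta^2I$, gives
$$\ln\operatorname{tr}e^{\Gamma_{j+1}}\le\ln\operatorname{tr}e^{\Gamma_j}+\theta\langle A_j,Z_j\rangle+9\theta^2 .$$
Take $J=\lceil144\ln(N+1)/\eta^2\rceil$. Summing over $j$ and using $\langle\Gamma_{J+1},Z\rangle\le\ln\operatorname{tr}e^{\Gamma_{J+1}}$, we obtain $\frac1J\sum_j\langle A_j,Z-Z_j\rangle\le\eta/2$ for all $Z\in\mathcal Z$. It therefore suffices to achieve (a) with error $\eta/2$.

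Let $\eta'$ be a small constant multiple of $\eta$. Since $\|\Gamma_j\|\le3\theta J$, there is a Taylor polynomial $T$ of $e^{\Gamma_j/2}$, of degree $O(\theta J+\log(1/\eta))$, with $(1-\eta')e^{\Gamma_j}\preceq T^2\preceq(1+\eta')e^{\Gamma_j}$. Then $T^2/\operatorname{tr}T^2$ is within $O(\eta')$ of $Z_j$ in trace norm.

Compute the first column of $T^2$ exactly. Let $T_1$ consist of the last $N$ rows of $T$. The trace and the two diagonals that define $v$ are determined by the squared row norms of $T$ and $\tilde MT_1$. Multiply these matrices by $O(\eta^{-2}\log(NJ/p))$ fresh standard Gaussian vectors, and average the entrywise squares. By the chi-squared tail bound and a union bound, with probability at least $1-p$ every squared row norm in every step is estimated within a factor $1\pm\eta'$.

After division by the trace, the column has norm at most one, and each of the two diagonals has sum at most one. The total error is thus $O(\eta')\le\eta/2$.

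The matrix $\Gamma_j$ is represented by $\sum_{i<j}y_i$ and $\sum_{i<j}\ell_i$, and the Gaussian vectors can be processed one at a time. This gives the stated time and memory bounds. □
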